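# Exactness of Discrete-Time O'Shea–Zames–Falb Multipliers over the Causal Nonlinearities They Describe

Claude

*Autonomous unpublished manuscript*

## Abstract

We study discrete-time Lurye systems whose plant is scalar, linear time-invariant (LTI), causal and bounded, with nonpositive feedthrough. O'Shea–Zames–Falb (OZF) multipliers are now known not to be necessary for stability against memoryless monotone nonlinearities. We prove that, subject to well-posedness, they are necessary and sufficient for uniform robust stability against causal scalar nonlinearities, possibly with memory, that satisfy all LTI OZF inequalities. They also give the worst-case $\ell_2$ gain exactly. Both statements remain true if the nonlinearities must be continuous and time-invariant, and must also satisfy the time-varying inequalities of any fixed finite period and bandwidth. We obtain a corresponding equivalence for multipliers of fixed order, where necessity was known for a relation rather than for causal operators. Finally, we show that the nonlinear multipliers of Su, Seiler, Carrasco and Khong certify no LTI plant beyond those certified by OZF multipliers.

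## 1 Introduction

The multipliers of O'Shea, Zames and Falb [1, 2] give a frequency-domain stability test for a linear plant in feedback with a monotone nonlinearity. Willems and Brockett [3] developed the discrete-time theory, which also admits linear time-varying (LTV) multipliers. Carrasco conjectured that the LTI test is necessary as well as sufficient [4].

Su, Seiler, Carrasco and Khong [5] approached the conjecture through the class $\mathcal S^{T,B}$ of causal operators described by multipliers of period $T$ and bandwidth $B$. By their Theorem 5, a finite impulse response (FIR) multiplier is sufficient for uniform robust stability over $\mathcal S^{T,B}$. It is necessary for a uniform bound over the *relation* formed by all signal pairs that satisfy the same inequalities. Their S-procedure requires $B$ to be finite.

Kharitenko and Scherer [6] proved that, for rational plants, the full OZF test is exact when the plant is replaced by $G\otimes I_d$ and the nonlinearity is a gradient map in arbitrary dimension $d$. Kharitenko [7] then disproved the original scalar conjecture. In continuous time, Khong and Su [8] considered dynamic nonlinearities defined by the OZF inequalities. Their journal abstract announces an equivalence, while Theorem 11 of the arXiv version states necessity for a larger class, constrained only at a bounded range of lags. That argument also applies the S-procedure to all signal pairs that satisfy the constraints. Converse theorems for a single constraint and LTI uncertainty appear in [9].

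A signal pair that satisfies the OZF inequalities does not by itself provide a nonlinearity. A causal operator must satisfy them for every input, including an input that follows the pair for a while and then departs from it. Since the multipliers are noncausal, an input at an arbitrarily late time can penalise outputs that have already been produced.

This paper constructs the missing operators. The main result, Theorem 2, holds for every scalar, causal, bounded LTI plant with nonpositive feedthrough. It improves [5, Theorem 5] in three respects.

1. Necessity holds over causal operators, and even over continuous time-invariant ones. Both directions therefore concern the same class.
2. The equivalence extends to the full OZF class. The operators then satisfy the infinitely many LTI constraints together with those defining $\mathcal S^{T,B}$. In contrast with [6], the loop remains scalar and the plant need not be rational.
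3. The multiplier bound on the worst-case gain is exact.

For strictly causal plants and a finite slope bound, we also dispense with uniformity: if the test fails, a single operator, possibly discontinuous, gives infinite gain. Our operators have persistent memory, and we show that this cannot be avoided in general.

Section 2 fixes the notation and Section 3 states the problem. Section 4 gives the construction and the main theorem. Section 5 answers the question on nonlinear multipliers raised at the end of [5].

## 2 Notation and Preliminaries

We write $\ell_2$ for the real square-summable sequences on $\mathbb Z$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. The Euclidean norm is $|\cdot|$, and $\|u\|_1:=\sum_k|u_k|$. Sequences that vanish at negative times form $\ell_{2e}^{0+}$, and $\ell_2^{0+}:=\ell_2\cap\ell_{2e}^{0+}$. The truncation $P_\tau$ keeps the samples with $k\le\tau$. The shift is $(S_\tau u)_k=u_{k-\tau}$; it tends weakly to zero as $|\tau|\to\infty$.

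An operator $\phi$ on $\ell_{2e}^{0+}$ is *causal* if $P_\tau\phi P_\tau=P_\tau\phi$ for all $\tau$, and *time-invariant* if $\phi S_1=S_1\phi$. It is *bounded* if $\|\phi\|:=\sup_{0\ne v\in\ell_2^{0+}}\|\phi v\|/\|v\|$ is finite. A bounded LTI operator $G$ acts on $\ell_2$ through its frequency response $\hat G(e^{j\omega})$.

A matrix is *doubly substochastic* if its entries are nonnegative and its row and column sums are at most one. Its induced norm is then at most one.

## 3 Problem Formulation

Let $G$ be scalar, LTI, causal and bounded, with feedthrough $g_0$. For a causal bounded $\phi$, the Lurye system $[G,\phi]$ is
$$v=Gw+e,\qquad w=\phi v. \tag{1}$$

**Definition 1.** The system is *well-posed* if (1) has a unique solution for each $e\in\ell_{2e}^{0+}$, depending causally on $e$. Its *gain* is then the infimum of all $\gamma$ such that $\|P_\tau w\|\le\gamma\|P_\tau e\|$ for all $e$ and $\tau$. It is *stable* if the gain is finite, and *uniformly robustly stable* over a set of operators if the gains have a common finite bound. We call $\phi$ *admissible* if $[G,\mu\phi]$ is well-posed for all $\mu\in[0,1]$.

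**Definition 2.** The set $\mathcal M_{LTV}$ consists of the bounded operators $M=[m_{kl}]$ on $\ell_2$ with $m_{kl}\le0$ for $k\ne l$ and with nonnegative row and column sums. For positive integers $T$ and $B$, the subset $\mathcal M_{LTV}^{T,B}$ is defined by $m_{k+T,l+T}=m_{kl}$ and $m_{kl}=0$ for $|k-l|>B$. The LTI elements of these two sets form $\mathcal M_{LTI}$ and $\mathcal M_{LTI}^B$.

The 2021 version of [5] asks for zero row and column sums. For an LTI multiplier this forces $\hat M(1)=0$, which excludes a strict frequency inequality at $\omega=0$. We use the customary nonnegative sums and read [5] accordingly.

**Definition 3.** The set $\mathcal S^{T,B}$ consists of the causal bounded $\phi$ such that
$$\langle Mv,\phi v\rangle\ge0\qquad\forall v\in\ell_2^{0+} \tag{2}$$
for all $M\in\mathcal M_{LTV}^{T,B}$. Those that also satisfy (2) for all $M\in\mathcal M_{LTI}$ form $\mathcal S_\infty^{T,B}$.

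Both sets contain the set $\mathcal S$ of memoryless, time-invariant, bounded, monotone nonlinearities [3]. We treat two cases together, for arbitrary finite $T$ and $B$.

| Case | Multipliers $\mathcal M$ | Nonlinearities $\mathcal U$ | Lags $J$ |
|---|---|---|---|
| FIR | $\mathcal M_{LTI}^B$ | $\mathcal S^{T,B}$ | $\{\pm1,\dots,\pm B\}$ |
| Full | $\mathcal M_{LTI}$ | $\mathcal S_\infty^{T,B}$ | $\mathbb Z\setminus\{0\}$ |

The elements of $\mathcal M$ are the operators $h_0I+\sum_{i\in J}h_i(I-S_i)$ with $h$ nonnegative and summable. In particular, $\mathcal S_\infty^{1,B}$ is defined by the LTI OZF inequalities alone.

Necessity will be proved using only operators of the following kind.

**Definition 4.** A causal bounded $\phi$ is *regular* if it is time-invariant, continuous on $\ell_2^{0+}$, and of the form $(\phi v)_k=a_kv_k+b_k$, where $a_k\ge0$ and $b_k$ are functions of $P_{k-1}v$.

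If $g_0\le0$, every regular operator is admissible, because (1) can be solved one sample at a time. If $g_0>0$, the constant gain $1/g_0\in\mathcal S$ gives an ill-posed loop. Thus $g_0\le0$ follows from the well-posedness assumption in [5].

## 4 Main Results

The first two subsections supply the parts of the construction, and the third assembles them into a causal operator. The fourth derives the stability results. The last explains why memory is needed.

### 4.1 A Reserve of Positivity

Our operators act as a small gain $\delta$ until the input exhibits a short ramp. The ramp creates a surplus in every constraint, which absorbs small errors made later.

Let $\mathcal C$ consist of the $M\in\mathcal M_{LTV}^{T,B}$ with $\max_km_{kk}=1$, together with all $I-S_i$, $i\in J$. For membership in $\mathcal U$ it suffices to check (2) on $\mathcal C$. For $M\in\mathcal C$ the matrix $I-M$ is doubly substochastic, so $\|M\|\le2$ and
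$$\|Mv\|\le D_M(v):=\sqrt{2\langle Mv,v\rangle}.$$
Equality holds when $M=I-S_i$.

Fix $0<\delta\le1$ and $0<\theta\le\delta/4$. Put $t_0=T+B-1$, and let $q_k=\delta(k+1)$ for $0\le k\le t_0$ and $q_k=0$ otherwise. Define
$$U_t=\{v\in\ell_2^{0+}:\|P_{t+t_0}v-S_tq\|<\theta\},\qquad t\ge0.$$

**Lemma 1.** *The sets $U_t$ are at mutual distance at least $\delta/2$. Suppose $v\in U_t$, $M\in\mathcal C$ and $y\in\ell_2$ satisfy*
$$\langle Mv,y\rangle\ge-\frac\delta4D_M(v)^2-\frac{\delta^3}{24}\bigl(1+D_M(v)\bigr). \tag{3}$$
*Then $\langle Mv,\delta v+\alpha y\rangle\ge0$ for all $\alpha\in[0,1]$.*

**Proof.** We have $v_t>3\delta/4$ on $U_t$, whereas $|v_t|<\delta/4$ on $U_{t'}$ for $t'>t$. This proves the first claim.

Next we show that $D_M(v)\ge\delta/2$. For $M=I-S_i$ this follows from $|v_t-v_{t-|i|}|\ge\delta/2$. For banded $M$, write
$$D_M(v)^2=\sum_{k\ne l}|m_{kl}|(v_k-v_l)^2+\sum_kv_k^2\sum_l(m_{kl}+m_{lk}).$$
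If $t\le k<t+T$ and $0<|l-k|\le B$, then $|v_k|\ge\delta/2$ and $|v_k-v_l|\ge\delta/2$. Hence
$$D_M(v)^2\ge\frac{\delta^2}4\sum_{k=t}^{t+T-1}m_{kk}\ge\frac{\delta^2}4.$$
Consequently $1+D_M(v)\le6D_M(v)^2/\delta^2$. The right side of (3) is therefore at least $-\delta D_M(v)^2/2=-\delta\langle Mv,v\rangle$. ∎

### 4.2 Causal Approximation of a Gradient

If $H$ is LTI and $\Phi$ is convex, the gradient $H^*\nabla\Phi(Hv)$ of $\sum_k\Phi((Hv)_k)$ satisfies the shift constraints. However, it is not causal. We first choose $H$ so that its adjoint is nearly causal.

For positive integers $N$ and $n$, let
$$(Wu)_k=N^{-1/2}(u_{k-N+1},\dots,u_k)\in\mathbb R^N,\qquad H_r=2^{-r}\sum_{d=0}^{2^r-1}S_{dN},$$
and define
$$Hu=n^{-1/2}(WH_ru)_{r=1}^n,\qquad K(z^1,\dots,z^n)=n^{-1/2}\sum_{r=1}^nS_NH_rW^*z^r. \tag{4}$$

**Lemma 2.** *The operator $H$ is causal, $K$ is strictly causal, and both have norm at most one. Moreover, $\|K-H^*\|\le4n^{-1/2}$ and*
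$$\|Hu\|\le\frac{\|u\|_1}{\sqrt n},\qquad |(Hu)_k|\le\frac{\|P_ku\|}{\sqrt n},\qquad |(H^*z)_k|\le\frac{\|z\|}{\sqrt n}. \tag{5}$$

**Proof.** We have $W^*W=I$ and $\|H_r\|\le1$, and $W^*$ looks ahead by $N-1$ samples. This gives the first sentence. The impulse response of $H$ has squared norm $n^{-1}\sum_r2^{-r}\le1/n$, which gives (5).

What remains is a standard dyadic square-function estimate; compare [10]. Put $\zeta=e^{-jN\omega}\neq1$ and $s=|1-\zeta|$. The frequency response of $S_NH_r-H_r^*$ is $(\zeta^{2^r}-1)\overline{\hat H_r}$, whose modulus is at most $\min\{2^rs,\,4/(2^rs)\}$. Splitting at $2^rs=2$, the squares sum to at most $32/3<16$. ∎

A relative error of $4/\sqrt n$ would exhaust the reserve on inputs of large energy. We must therefore switch the gradient off, while preserving the constraints at every lag. The next lemma does this by gradually exchanging the gradient for a scalar gain that depends on the past input.

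Given $\eta>0$ and $E_->0$, choose a nonincreasing $C^2$ function $\sigma$ and a finite $E_+$ such that
$$\sigma=1\text{ on }[0,E_-],\quad \sigma=0\text{ on }[E_+,\infty),\quad |E\sigma'(E)|\le\eta,\quad |E^2\sigma''(E)|\le\eta. \tag{6}$$
A fixed smooth step evaluated at a small multiple of $\log(E/E_-)$ will do.

Let $H$ be any causal LTI operator of norm at most one, with scalar input and vector output. Let $\Phi\ge0$ be convex, with $\Phi(0)=0$ and $\lambda$-Lipschitz gradient. Then $|\nabla\Phi(x)|\le\lambda|x|$ and $\Phi(x)\le\lambda|x|^2/2$. For $v\in\ell_2^{0+}$, put $x=Hv$ and $E_k=\|P_kv\|^2$, and define
$$z_k=\sigma(E_k)\nabla\Phi(x_k),\qquad c_k=-2\sum_{l<k}\sigma'(E_l)\Phi(x_l),\qquad \psi_0v=H^*z+cv. \tag{7}$$
The product $cv$ is pointwise. The sequence $c$ is nondecreasing. Since $\|P_kx\|^2\le E_k$, we have
$$\|z\|\le\lambda\sqrt{E_+},\qquad 0\le c_k\le\eta\lambda E_+/E_-. \tag{8}$$

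**Lemma 3.** *For every $\epsilon>0$ there is $\eta>0$, depending only on $\epsilon$, such that*
$$\langle v-S_iv,\psi_0v\rangle\ge-\epsilon\lambda\|v-S_iv\|^2\qquad\forall v\in\ell_2^{0+},\ i\in\mathbb Z.$$

**Proof.** Put $u=S_iv$, $y=Hu$, $E_k'=\|P_ku\|^2$ and $\Delta_k=E_k'-E_k$. We may assume that $D:=\|v-u\|>0$. Note that $\|x-y\|\le D$ and $\sqrt{E_k'}\le\sqrt{E_k}+D$.

Exchanging absolutely convergent sums gives $\langle v-u,\psi_0v\rangle=\sum_k\Xi_k$, where
$$\Xi_k=\sigma(E_k)\nabla\Phi(x_k)^\top(x_k-y_k)-2\sigma'(E_k)\Phi(x_k)\sum_{l>k}v_l(v_l-u_l).$$
Let $\Theta_k=\sigma(E_k)\Phi(x_k)-\sigma(E_k')\Phi(y_k)$. Since $u$ is a shift of $v$, we have $\sum_k\Theta_k=0$. It therefore suffices to bound $\sum_k(\Xi_k-\Theta_k)$ from below.

Fix $0<\rho<1/2$, and let $t$ be the largest integer with $E_t\le\rho^2D^2$. It exists because $\|v\|\ge D/2$.

*Times $k\le t$.* Here
$$\sum_{l>k}v_l(v_l-u_l)=D^2/2-\langle P_kv,v-u\rangle\ge(1/2-\rho)D^2\ge0.$$
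Put $s=\sigma(\rho^2D^2)\le\sigma(E_k)$. Convexity gives
$$\Xi_k\ge s\bigl(\Phi(x_k)-\Phi(y_k)\bigr)-\lambda|x_k||x_k-y_k|.$$
Also $E_k'\le4D^2$, so (6) gives $s-\sigma(E_k')\le\eta\log(4/\rho^2)$. Thus
$$\Xi_k-\Theta_k\ge-\Phi(x_k)-\lambda|x_k||x_k-y_k|-\eta\log(4/\rho^2)\Phi(y_k).$$
Summing, we obtain
$$\sum_{k\le t}(\Xi_k-\Theta_k)\ge-\lambda D^2\bigl(\rho^2/2+\rho+2\eta\log(4/\rho^2)\bigr). \tag{9}$$

*Times $k>t$.* Now $2\sum_{l>k}v_l(v_l-u_l)\ge\sum_{l>k}(v_l^2-u_l^2)=\Delta_k$. Together with convexity, this gives
$$\Xi_k-\Theta_k\ge\bigl(\sigma(E_k')-\sigma(E_k)\bigr)\Phi(y_k)-\sigma'(E_k)\Delta_k\Phi(x_k).$$
We also have
$$\sigma(E_k')-\sigma(E_k)\ge\sigma'(E_k)\Delta_k-2\eta(\Delta_k/E_k)^2.$$
For $\Delta_k\ge-E_k/2$ this is Taylor's theorem. Otherwise the left side is nonnegative and the right side is nonpositive.

Put $\mu_k=|x_k|^2+|y_k|^2$ and $Z^2=\sum_{k>t}(\Delta_k/E_k)^2\mu_k$. Since $|\Phi(y_k)-\Phi(x_k)|\le\lambda\sqrt{\mu_k}\,|x_k-y_k|$, the Cauchy–Schwarz inequality yields
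$$\sum_{k>t}(\Xi_k-\Theta_k)\ge-\eta\lambda(ZD+Z^2). \tag{10}$$

*A Hardy-type bound for $Z$.* Let $\bar E_k=E_k+E_k'$. For $a\in\mathbb Z$, let $I_a=\{k:4^a\le\bar E_k<4^{a+1}\}$, and let $D_a$ be the norm of $v-u$ on $I_a$. Then $\sum_{k\in I_a}\mu_k\le4^{a+1}$. For $k\in I_a$,
$$|\Delta_k|=\Bigl|\sum_{l\le k}(u_l+v_l)(u_l-v_l)\Bigr|\le\sqrt2\sum_{b\le a}2^{b+1}D_b.$$
By Young's convolution inequality,
$$\sum_{k>t}(\Delta_k/\bar E_k)^2\mu_k\le32\sum_a\Bigl(\sum_{b\le a}2^{b-a}D_b\Bigr)^2\le128D^2.$$
For $k>t$ we have $D<\sqrt{E_k}/\rho$, and so $\bar E_k\le3E_k/\rho^2$. Hence $Z\le34D/\rho^2$.

The lemma follows from (9) and (10) by taking first $\rho$ and then $\eta$ small. ∎

### 4.3 From Signal Pairs to Causal Operators

Call a finitely supported pair $\bar f=(\bar v,\bar w)$ in $\ell_2^{0+}\times\ell_2^{0+}$ *feasible* if $\langle M\bar v,\bar w\rangle\ge0$ for all $M\in\mathcal M$. With $R_i:=\langle S_i\bar v,\bar w\rangle$, this means
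$$R_0\ge0,\qquad R_i\le R_0\quad(i\in J). \tag{11}$$

Let $\bar f$ be feasible and supported in $[0,\nu)$. Let $L\ge1$, let $p\ge2(\nu+T+B)$ be coprime to $T$, and put $N=Tp$. We use a finite train of copies of $\bar f$ and its periodic extension:
$$(v^*,w^*)=L^{-1/2}\sum_{d=1}^LS_{dp}\bar f,\qquad(\tilde v,\tilde w)=L^{-1/2}\sum_{d\in\mathbb Z}S_{dp}\bar f. \tag{12}$$

As in [6], we interpolate periodic data by the gradient of a convex function of several variables. Let $\mathcal A$ be the set of doubly substochastic $N\times N$ matrices with $\bar A_{a+T,b+T}=\bar A_{ab}$, where indices are taken modulo $N$.

**Lemma 4.** *In the full case there is a convex $F:\mathbb R^N\to[0,\infty)$, with $F(0)=0$ and $\delta^{-1}$-Lipschitz gradient, such that*
$$F(\bar Ax)\le F(x)\quad(\bar A\in\mathcal A,\ x\in\mathbb R^N),\qquad\nabla F\bigl((W(\tilde v+\delta\tilde w))_k\bigr)=(W\tilde w)_k\quad(k\in\mathbb Z).$$

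**Proof.** The set $\mathcal A$ is convex and compact. It is closed under products and transposition, and contains zero and the cyclic shifts. Write $\xi=(W\tilde v)_k$ and $\zeta=(W\tilde w)_k$. The set $Y=\mathcal A\zeta$ does not depend on $k$. Define
$$F(x)=\max_{y\in Y}\Bigl(x^\top y-\frac\delta2|y|^2\Bigr).$$
This is the Moreau envelope of the support function of $Y$, and $\nabla F(x)$ is the projection of $x/\delta$ onto $Y$. Since $0\in Y$, we have $F\ge0=F(0)$. The inequality $F(\bar Ax)\le F(x)$ holds because $\bar A^\top$ is a contraction that maps $Y$ into itself.

By the characterisation of projections, it remains to prove that $\xi^\top\bar A\zeta\le\xi^\top\zeta$ for $\bar A\in\mathcal A$. We have
$$\xi^\top\bar A\zeta=\sum_{a=1}^T\sum_{i=0}^{N-1}\bar A_{a,a+i}\sum_{l\equiv a\ (\mathrm{mod}\ T)}\xi_l\zeta_{l+i}.$$
Since $p$ and $T$ are coprime, the innermost index runs once through the residues modulo $p$. That sum therefore equals $(NL)^{-1}\sum_{i'\equiv i\ (\mathrm{mod}\ p)}R_{i'}$, in which at most one term is nonzero. By (11) it is at most $R_0/(NL)$, with equality for $i=0$. The claim follows because $R_0\geq0$ and the row sums of $\bar A$ are at most one. ∎

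**Theorem 1.** *In either case, let $\bar f$ be feasible and let $\epsilon>0$. There is $L$ with the following property. For every sufficiently large $p$ coprime to $T$, there are a regular $\phi\in\mathcal U$ and $v^\circ\in\ell_2^{0+}$ such that*
$$\|(v^\circ,\phi v^\circ)-(v^*,w^*)\|\le\epsilon.$$

**Proof.** Fix $\delta\in(0,1]$. It suffices to obtain an error $O(\delta)$, with a constant that depends only on $\bar f$, $T$ and $B$. Let $\chi(s)=\max\{0,1-s/\theta\}$, with $\theta\le\delta/4$ to be chosen.

**The FIR case.** Put $v^\circ=q+v^*$ and
$$(\phi v)_k=\delta v_k+\sum_{t\ge0}\chi\bigl(\|P_{k-1}(v-S_tv^\circ)\|\bigr)\,w^*_{k-t}.$$
The $t$-th summand is continuous and strictly causal, has norm at most $\|\bar w\|$, and vanishes for $v\notin U_t$. The sets $U_t$ are separated from each other and from zero, and the formula commutes with $S_1$. Hence $\phi$ is regular. Also $\phi v^\circ=\delta v^\circ+w^*$, which gives the required error.

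Outside $\bigcup_tU_t$ we have $\phi v=\delta v$, so (2) holds. Now let $v\in U_t$. Since $\mathcal C$ is invariant under conjugation by shifts, we may move the time origin to $t$. The weight $\chi(\cdot)$ is nonincreasing in $k$. Thus $\phi v-\delta v$ is a convex combination of zero and signals $P_\tau w^*$ for which $\|P_{\tau-1}(v-v^\circ)\|<\theta$.

For such $\tau$ and $M\in\mathcal C$, put $\tau'=\tau-B-1$. Then
$$|\langle Mv,(P_\tau-P_{\tau'})w^*\rangle|\le L^{-1/2}\|\bar w\|D_M(v),\qquad|\langle M(v-v^\circ),P_{\tau'}w^*\rangle|\le2\theta\|\bar w\|.$$
Since $M$ is banded, $\langle Mv^\circ,P_{\tau'}w^*\rangle$ is a sum of consecutive terms $L^{-1}\langle S_{-dp}MS_{dp}\bar v,\bar w\rangle$ and at most one truncated term. For any $T$ consecutive values of $d$, the operators $S_{-dp}MS_{dp}$ add up to
$$\sum_{a=0}^{T-1}S_{-a}MS_a\in\mathcal M_{LTI}^B,$$
as in [5, Lemma 8]. Each complete group of $T$ terms is therefore nonnegative. The remaining terms total at least $-2T\|\bar v\|\|\bar w\|/L$. Thus (3) holds for $y=\phi v-\delta v$ when $\theta$ is small and $L$ is large. Lemma 1 gives $\phi\in\mathcal U$.

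**The full case.** Put $\lambda=1/\delta$, and take $\eta$ from Lemma 3 with $\delta^2/4$ in place of $\epsilon$. Put $E_-=(1+\|q\|+\|\bar v\|+\|\bar w\|)^2$, and fix $\sigma$ and $E_+$ as in (6). These choices do not depend on $\theta$, $n$, $L$ or $p$.

Take $H$ and $K$ from (4), take $F$ from Lemma 4, and let
$$\Phi(x^1,\dots,x^n)=\frac1n\sum_{r=1}^nF(\sqrt n\,x^r).$$
Its gradient is $\lambda$-Lipschitz. With $z$ and $c$ as in (7), define
$$\psi v=Kz+cv,\qquad\phi v=\delta v+\sum_{t\ge0}\chi\bigl(\|P_{t+t_0}v-S_tq\|\bigr)(I-P_{t+t_0})\psi v.$$

*Step 1: regularity.* Both $Kz$ and $c$ depend strictly causally and time-invariantly on $v$. The map $v\mapsto(E_k)$ is continuous into $\ell_\infty$, and $v\mapsto(\Phi(x_k))$ is continuous into $\ell_1$. Hence $z$ is continuous into $\ell_2$ and $c$ is continuous into $\ell_\infty$. Boundedness follows from (8) and $\|z\|\le\lambda\|v\|$. As the $U_t$ are separated, $\phi$ is regular.

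*Step 2: reduction to $\psi_0$.* It suffices to verify (3) for $v\in U_t$ and $y=(I-P_{t+t_0})\psi v$. For $k\le t+t_0$ we have $E_k\le E_-$, and so $c_k=0$. By (5),
$$\|P_{t+t_0}\psi v\|\le\lambda(\theta+n^{-1/2}\|q\|_1).$$
Lemma 2 and (8) now give
$$\|y-\psi_0v\|\le\lambda\theta+\lambda n^{-1/2}\bigl(\|q\|_1+4\sqrt{E_+}\bigr). \tag{13}$$
For $M=I-S_i$, Lemma 3 gives $\langle Mv,\psi_0v\rangle\ge-\frac\delta4D_M(v)^2$.

*Step 3: periodic banded multipliers.* Let $M=I-A\in\mathcal C\cap\mathcal M_{LTV}^{T,B}$. Put $t_1=\sup\{k:E_k\le E_+\}$ and $v'=P_{t_1}v$, where $P_\infty=I$. We split $\langle Mv,\psi_0v\rangle$ into three terms.

First, (5) and (6) give $0\le c_{l+1}-c_l\le\eta\lambda/n$, and this increment vanishes for $l>t_1$. Using $2v_kv_l\le v_k^2+v_l^2$, we obtain
$$\langle Mv,cv\rangle\ge\frac12\sum_lv_l^2\Bigl(c_l-\sum_kA_{kl}c_k\Bigr)\ge-\frac12\sum_lv_l^2(c_{l+B}-c_l)\ge-\frac{B\eta\lambda E_+}{2n}.$$

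Second, $H^*z$ vanishes after $t_1$, while $M(v-v')$ vanishes up to $t_1-B$. By (5) and (8),
$$|\langle M(v-v'),H^*z\rangle|\le\lambda\sqrt{BE_+/n}\,\bigl(D_M(v)+2\sqrt{E_+}\bigr).$$

Third, $A$ maps $N$-periodic sequences to $N$-periodic sequences. Let $\bar A_k\in\mathcal A$ represent this action in the coordinates of the window $(k-N,k]$. For $u\in\ell_2$, let $u^{(k)}$ be the periodic extension of $u$ from that window. Then
$$(WAu)_k-\bar A_k(Wu)_k=\bigl(WA(u-u^{(k)})\bigr)_k.$$
Only the $2B$ samples adjacent to the window contribute, and there $u-u^{(k)}$ takes values $u_l-u_{l\pm N}$. Since $\|A\|\le1$,
$$\sum_k|(WAu)_k-\bar A_k(Wu)_k|^2\le\frac{2B}N\|u-S_Nu\|^2\le\frac{8B}N\|u\|^2.$$
Apply this to $u=H_rv'$, noting that $H_r$ commutes with $A$. With $\bar A_k$ acting on each of the $n$ blocks, we get
$$\sum_{k\le t_1}|(HAv')_k-\bar A_kx_k|^2\le8BE_+/N.$$
Convexity and Lemma 4 give $z_k^\top(x_k-\bar A_kx_k)\ge0$. Therefore
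$$\langle Mv',H^*z\rangle=\sum_{k\le t_1}z_k^\top\bigl(x_k-(HAv')_k\bigr)\ge-\lambda E_+\sqrt{8B/N}.$$

Combining Steps 2 and 3, every $M\in\mathcal C$ satisfies
$$\langle Mv,y\rangle\ge-\frac\delta4D_M(v)^2-C\bigl(\theta+n^{-1/2}+N^{-1/2}\bigr)\bigl(1+D_M(v)\bigr),$$
where $C$ depends only on $\delta$, $\bar f$, $T$ and $B$. Fix $\theta$ small and $n$ large, also ensuring that $\lambda n^{-1/2}\|q\|_1\le\delta$. Then (3) holds for every $L$ and all large $p$, so $\phi\in\mathcal U$.

*Step 4: the response.* Let $v^\circ=q+v^*+\delta w^*$. Since $\|v^\circ\|^2\le E_-$,
$$\phi v^\circ=\delta v^\circ+(I-P_{t_0})\Psi v^\circ,\qquad\Psi u:=K\nabla\Phi(Hu).$$
The causal map $\Psi$ is $\lambda$-Lipschitz and has memory at most $m=2^{n+1}N$. The operators $H_r$ and $S_N$ fix $N$-periodic sequences, and $W^*W=I$. Lemma 4 therefore gives $\Psi(\tilde v+\delta\tilde w)=\tilde w$.

Since also $\Psi0=0$, the signal $\Psi(v^*+\delta w^*)-w^*$ vanishes outside the two intervals of length $m$ that start at $p$ and $(L+1)p$. On each interval, $\Psi$ uses at most $2m/p=2^{n+2}T$ periods of its input. The norm of the error there is at most
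$$\bigl(2^{n+2}T/L\bigr)^{1/2}\bigl(\lambda\|\bar v+\delta\bar w\|+\|\bar w\|\bigr).$$
Choose $L$, independently of $p$, so that this is at most $\delta$. Adding $q$ to the input changes the output of $\Psi$ by at most $\lambda\|Hq\|\le\delta$. As $P_{t_0}w^*=0$, both $v^\circ-v^*$ and $\phi v^\circ-w^*$ have norm $O(\delta)$. ∎

### 4.4 Robust Stability with LTI Multipliers

We need an S-procedure that allows the lag set $J$ to be infinite.

**Lemma 5.** *Let $Q(f)=\langle f,\Pi f\rangle$, where $\Pi$ is bounded, self-adjoint and LTI on $\ell_2\times\ell_2$. If $Q(\bar f)\le0$ for every feasible $\bar f$, then some $M\in\mathcal M$ satisfies*
$$Q(v,w)+2\langle Mv,w\rangle\le0\qquad\forall v,w\in\ell_2. \tag{14}$$

The proof is in the Appendix. We apply the lemma to
$$Q_\gamma(v,w)=\|w\|^2-\gamma^2\|v-Gw\|^2.$$
Sufficiency rests on the homotopy argument of Megretski and Rantzer [11], in the following form.

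**Lemma 6.** *Let $\phi$ be causal, bounded and admissible. If $Q_\gamma(v,\mu\phi v)\le0$ for all $v\in\ell_2^{0+}$ and $\mu\in[0,1]$, then $[G,\phi]$ has gain at most $\gamma$.*

**Proof.** Suppose that in $[G,\mu\phi]$ every $e\in\ell_2^{0+}$ gives $v\in\ell_2^{0+}$, as is true for $\mu=0$. By the hypothesis and causality, the gain is at most $\gamma$. Hence $\|P_\tau v\|\le C\|P_\tau e\|$ with $C=1+\gamma\|G\|$.

A solution for another value $\mu'$ is a solution for $\mu$ with input $e+(\mu'-\mu)G\phi v$. It therefore satisfies
$$\|P_\tau v\|\le C\|P_\tau e\|+C|\mu'-\mu|\,\|G\|\,\|\phi\|\,\|P_\tau v\|.$$
The supposition thus passes to all $\mu'\in[0,1]$ within a fixed distance of $\mu$. Finitely many steps reach $\mu=1$. ∎

We can now state the main theorem.

**Theorem 2.** *Let $G$ be scalar, LTI, causal and bounded, with $g_0\le0$. Let $T$ and $B$ be positive integers, and let $(\mathcal M,\mathcal U)$ be either $(\mathcal M_{LTI}^B,\mathcal S^{T,B})$ or $(\mathcal M_{LTI},\mathcal S_\infty^{T,B})$. For each $\gamma>0$, the following are equivalent.*

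*(i) Some $M\in\mathcal M$ satisfies $1+2\,\mathrm{Re}\{\hat M\hat G\}+\gamma^{-2}|\hat M|^2\le0$ almost everywhere on the unit circle.*

*(ii) The gain of $[G,\phi]$ is at most $\gamma$ for every admissible $\phi\in\mathcal U$.*

*(iii) The gain of $[G,\phi]$ is at most $\gamma$ for every regular $\phi\in\mathcal U$.*

*In particular, uniform robust stability over the admissible elements of $\mathcal U$, or over its regular elements, holds if and only if*
$$\exists M\in\mathcal M,\ \epsilon>0:\qquad\mathrm{Re}\{\hat M(e^{j\omega})\hat G(e^{j\omega})\}\le-\epsilon\quad\text{for almost all }\omega. \tag{15}$$

**Proof.** Put $Q=Q_\gamma$ and $v=Gw+e$ in (14). The maximum over $e$ is attained at $e=\gamma^{-2}M^*w$, and equals
$$\|w\|^2+2\langle MGw,w\rangle+\gamma^{-2}\|M^*w\|^2.$$
Hence the inequality in (i) is equivalent to (14).

Now (i) implies (ii) by (2), (14) and Lemma 6. Regular operators are admissible, so (ii) implies (iii).

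Assume (iii). Then $Q_\gamma(v,\phi v)\le0$ for every regular $\phi\in\mathcal U$ and every $v\in\ell_2^{0+}$. Let $\bar f$ be feasible. The train (12) has norm $\|\bar f\|$, and for fixed $L$ we have $Q_\gamma(v^*,w^*)\to Q_\gamma(\bar f)$ as $p\to\infty$. Since $Q_\gamma$ is uniformly continuous on bounded sets, Theorem 1 gives $Q_\gamma(\bar f)\le0$. Lemma 5 then yields (i).

Finally, (i) implies (15) with $\epsilon=1/2$. Conversely, (15) implies (i) for $M/\epsilon$ and $\gamma=\|M\|/\epsilon$. ∎

**Remark 1.** If $\hat G$ is continuous on the unit circle, (15) is the strict inequality $\mathrm{Re}\{\hat M\hat G\}<0$ used in [5]. In the full case, (i) involves neither $T$ nor $B$. Thus, once all LTI constraints are imposed, the constraints of a fixed period and bandwidth do not lower the worst-case gain.

For $0<\kappa<\infty$, define $\mathcal U_\kappa$ in the same way as $\mathcal U$, with (2) replaced by
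$$\langle M(v-\kappa^{-1}\phi v),\phi v\rangle\ge0.$$
This set contains the elements of $\mathcal S$ with slope in $[0,\kappa]$.

**Corollary 1.** *Let $G$ be as in Theorem 2 with $g_0=0$. In either case, the following are equivalent.*

*(a) Condition (15) holds for $G-1/\kappa$.*

*(b) The system $[G,\phi]$ is uniformly robustly stable over $\mathcal U_\kappa$.*

*(c) The system $[G,\phi]$ is stable for each time-invariant $\phi\in\mathcal U_\kappa$, continuous or not.*

**Proof.** All these loops are well-posed because $G$ is strictly causal. Put $G'=G-1/\kappa$ and $v'=v-w/\kappa$, so that $v'-G'w=v-Gw$. Since $\langle Mw,w\rangle\ge0$, the set $\mathcal U_\kappa$ is closed under multiplication by $\mu\in[0,1]$. Inequality (14) for $G'$ and Lemma 6 thus show that (a) implies (b). Clearly (b) implies (c).

Suppose (a) fails. For each integer $m\ge1$, Theorem 2 gives a regular $\phi_m'\in\mathcal U$ such that $[G',\phi_m']$ has gain greater than $m$. By regularity, $\phi_m=\phi_m'(I+\phi_m'/\kappa)^{-1}$ is well defined, causal and time-invariant. For $w=\phi_m'v'$, causality and (2) with $M=I$ give $\langle P_\tau v',w\rangle\ge0$. Hence
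$$\|P_\tau v'\|^2+\kappa^{-2}\|P_\tau w\|^2\le\|P_\tau v\|^2.$$
It follows that $\phi_m\in\mathcal U_\kappa$ and $\|\phi_m\|\le\kappa$.

The loops $[G,\phi_m]$ and $[G',\phi_m']$ have the same map $e\mapsto w$. Choose a solution of the former with $\|P_\tau w\|>m\|P_\tau e\|$ for some $\tau$. Replacing $\phi_m$ by $a\phi_m(\cdot/a)$ for a suitable real $a\neq0$, we may assume that the first nonzero sample of its signal $v$ equals $m$.

Define $\phi v=\phi_mv$ when the first nonzero sample of $v$ is a positive integer $m$, and $\phi v=0$ otherwise. Each $\phi_m$ has zero output before that sample, so $\phi$ is causal. It is time-invariant and belongs to $\mathcal U_\kappa$, and $[G,\phi]$ has infinite gain. ∎

### 4.5 The Role of Memory

Say that a time-invariant operator $\phi$ *forgets* if
$$\Bigl\|\phi\Bigl(\sum_{d=1}^LS_{dp}u^d\Bigr)-\sum_{d=1}^LS_{dp}\phi u^d\Bigr\|\to0\qquad(p\to\infty)$$
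for all $L$ and all finitely supported $u^1,\dots,u^L\in\ell_2^{0+}$. Bounded LTI operators forget, as do bounded time-invariant operators with finite memory. The next result is related to the gradient condition of Safonov and Kulkarni [12] for multivariable static nonlinearities.

**Theorem 3.** *A continuous, time-invariant $\phi\in\mathcal S_\infty^{T,B}$ that forgets belongs to $\mathcal S$.*

**Proof.** Apply (2) with $M=I-S_{-p}$ to $\sum_dS_{dp}u^d$, and let $p\to\infty$. This gives
$$\sum_{d=1}^L\langle u^d-u^{d+1},\phi u^d\rangle\ge0,\qquad u^{L+1}=0.$$
Repeating the list many times, and dividing by the number of repetitions, gives the same inequality with $u^{L+1}=u^1$.

Thus $(v_0,\dots,v_k)\mapsto((\phi v)_0,\dots,(\phi v)_k)$ is cyclically monotone. Such a map is contained in the subdifferential of a convex function $V$ [13, Theorem 24.8]. Being continuous, it equals $\nabla V$.

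By causality, $V(v_0,\dots,v_k)-V(v_0,\dots,v_{k-1},0)$ has zero derivative in each of $v_0,\dots,v_{k-1}$. Hence $(\phi v)_k$ is a function of $v_k$ alone. This function is nondecreasing by convexity, and independent of $k$ by time invariance. ∎

**Remark 2.** Kharitenko [7, Example 2] shows that
$$\hat G(z)=\frac{1.1z+0.6}{z^2+1.8z+0.9}-\frac12$$
has no OZF multiplier, although its gain is uniformly bounded over memoryless monotone nonlinearities. By Theorem 2, its gain is unbounded over the regular elements of every $\mathcal S_\infty^{T,B}$. By Theorem 3, it is bounded over those that forget. The full case of Theorem 2 therefore becomes false if the operators are required to forget.

## 5 Nonlinear Multipliers Certify No Further Plants

Su et al. [5, Theorem 6] proved stability over $\mathcal S$ under the condition
$$\langle(M\phi_0+\phi_1)Gw,w\rangle\le-\epsilon\|w\|^2\qquad\forall w\in\ell_2^{0+}. \tag{16}$$
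Here $\epsilon>0$, $M\in\mathcal M_{LTV}$, and $\phi_0\in\mathcal S$ is Lipschitz. The memoryless term $\phi_1(x,k)$ is Lipschitz in $x$, uniformly in $k$, with $\phi_1(0,k)=0$ and $x\phi_1(x,k)\ge0$. They proposed searching for a plant that satisfies (16) but has no OZF multiplier. No such plant exists.

**Theorem 4.** *If a scalar, LTI, causal and bounded $G$ satisfies (16), then it satisfies (15) with $\mathcal M=\mathcal M_{LTI}$.*

**Proof.** Let $\lambda>0$ be a Lipschitz constant of $\Omega=M\phi_0+\phi_1$, and put $\gamma=\lambda/\epsilon$. For $v,w\in\ell_2^{0+}$,
$$\langle\Omega v,w\rangle\le-\epsilon\|w\|^2+\lambda\|v-Gw\|\|w\|\le-\frac\epsilon2Q_\gamma(v,w). \tag{17}$$
Let $\bar f$ be feasible in the full case and supported in $[0,\nu)$. Take $(v,w)=\sum_{d=0}^{L-1}\xi_dS_d\bar f$, where the $\xi_d$ are independent standard Gaussian variables. Then $\mathbb E\,Q_\gamma(v,w)=LQ_\gamma(\bar f)$.

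For $2\nu\le k<L-\nu$ we have $\mathbb E[v_lw_k]=R_{k-l}$. Every $v_l$ correlated with $w_k$ has variance $\|\bar v\|^2$. Gaussian regression, as in Bussgang's theorem [14], gives
$$\mathbb E[\phi_0(v_l)w_k]=bR_{k-l},\qquad\mathbb E[\phi_1(v_k,k)w_k]=b_kR_0,$$
where $b,b_k\ge0$ and $b$ does not depend on $k$ or $l$. By (11),
$$\sum_lm_{kl}R_{k-l}\ge R_0\sum_lm_{kl}\ge0.$$
Hence $\mathbb E[(\Omega v)_kw_k]\ge0$ for these $k$.

At most $4\nu$ other indices contribute to $\mathbb E\langle\Omega v,w\rangle$. Their contributions are bounded independently of $L$, because $\sum_l|m_{kl}|\le2\|M\|$. Taking expectations in (17) and letting $L\to\infty$ gives $Q_\gamma(\bar f)\le0$. Lemma 5 yields (14) for $Q_\gamma$, and hence (15). ∎

## 6 Conclusion

For scalar discrete-time LTI plants with nonpositive feedthrough, OZF multipliers characterise uniform robust stability and worst-case gain over the admissible causal operators that satisfy the OZF inequalities. This holds at each finite order and for the full class. The failure of the Carrasco conjecture is thereby traced to one property of static nonlinearities that the LTI inequalities do not express: they forget their past.

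Two extensions are not proved here. One is to impose all multipliers of a fixed period $T\ge2$ with unrestricted bandwidth. The other is the continuous-time case, where the reserve in Lemma 1 vanishes at arbitrarily small lags.

## Appendix: Proof of Lemma 5

We adapt the shifting argument of Megretski and Treil [15]. For a finitely supported pair $f=(v,w)$ in $\ell_2^{0+}\times\ell_2^{0+}$, let $R_i(f)=\langle S_iv,w\rangle$ and
$$\Lambda(f)=\bigl(Q(f),R_0(f),(R_i(f))_{i\in J}\bigr)\in\mathbb R^2\times c_0(J).$$
Here $c_0(J)$ is the space of sequences on $J$ that vanish at infinity, with the supremum norm. Let $\mathcal K$ be the closure of the range of $\Lambda$. It is a cone.

To see that $\mathcal K$ is convex, take $f'$ and $f''$ supported in $[0,\nu)$. Let $f^a=f'$ for $1\le a\le m$ and $f^a=f''$ for $m<a\le2m$, and put
$$f=m^{-1/2}\sum_{a=1}^{2m}S_{2^ap}f^a.$$
The diagonal terms of $\Lambda(f)$ add up to $\Lambda(f')+\Lambda(f'')$. The differences $2^a-2^b$, $a\ne b$, are distinct. For $p\ge2\nu$, each $R_i(f)$ therefore contains at most one nonzero cross term, and that term is $O(1/m)$ uniformly in $i$ and $p$. The cross terms of $Q(f)$ tend to zero as $p\to\infty$. Letting $p\to\infty$ and then $m\to\infty$ gives $\Lambda(f')+\Lambda(f'')\in\mathcal K$.

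By the hypothesis and (11), $\mathcal K$ does not meet the open convex cone
$$\mathcal N=\{(s,r_0,r):s>0,\ r_0>0,\ r_0>\textstyle\sup_{i\in J}r_i\}.$$
The dual of $c_0(J)$ is $\ell_1(J)$. The Hahn–Banach theorem thus provides a nonzero functional $\alpha s+\beta r_0-\sum_{i\in J}h_ir_i$, with $h\in\ell_1(J)$, that is nonnegative on $\overline{\mathcal N}$ and nonpositive on $\mathcal K$.

Evaluating it at $(1,0,0)$ gives $\alpha\ge0$. Taking $r_i=-1$ and all other coordinates zero gives $h_i\ge0$. Taking $s=0$, $r_0=1$ and $r$ the indicator of an arbitrary finite subset of $J$ gives $\beta\ge\sum_ih_i$.

If $\alpha=0$, choosing both $v$ and $w$ to be the unit pulse gives $\beta\le0$. The functional would then vanish, a contradiction. Hence $\alpha>0$, and
$$M=\frac1{2\alpha}\Bigl(\beta I-\sum_{i\in J}h_iS_i\Bigr)\in\mathcal M$$
satisfies (14) for finitely supported one-sided pairs. Shift invariance and density extend the inequality to $\ell_2\times\ell_2$. ∎
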